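# The Limits of Characterizing Fair Computer-Aided Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that advises a human can be asked to treat groups alike, and also to leave a rational decision-maker little to gain by discriminating. Morgan and Pass characterized when both goals are approximately achievable, up to a factor in the error that grows linearly with the number of classes. We ask how far *any* efficiently checkable characterization can reduce this factor.

Our main result is that, for small errors, the threshold of NP-hardness is 3. Suppose that some classifier satisfies $\eta$-fair treatment and $\rho$-rational fairness. It is NP-hard to achieve $(\eta+3\rho)$-rational fairness, even with an arbitrary finite error in fair treatment. A linear program of quasi-polynomial size achieves $\eta+3\rho+O(\rho^2)$ with no loss in fair treatment, and one of polynomial size does so with 4 in place of 3. For decision-makers with two actions, we determine the polynomial-time threshold exactly.

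## 1 Introduction

Risk scores are usually read by people. A judge or a loan officer sees the score, sees the individual, and then decides. Fairness therefore depends both on the classifier and on the incentives it creates for its reader.

Morgan and Pass [15] model this by a **classification context**: a distribution over individuals, each with a group, a class and some observable features. A possibly randomized classifier maps features to outcomes. A decision-maker (DM) sees the outcome and the group, chooses an action, and receives a nonnegative utility that depends only on the action and the class.

**Fairness for the classifier.** A classifier satisfies **$\eta$-fair treatment** if, within each class, the probability of each outcome varies between groups by a factor of at most $e^\eta$. This is an approximate form of equalized odds [10].

**Fairness for the decision-maker.** A classifier satisfies **$\rho$-rational fairness** if every DM has a strategy that ignores the group and is within a factor $e^\rho$ of optimal, whichever group and outcome are observed.

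Call a context **$(\eta,\rho)$-feasible** if some classifier has both properties. Morgan and Pass compare feasibility with *$\epsilon$-triviality*, which asks that the classes split into perfectly distinguishable blocks with $\epsilon$-close base rates inside each block. For $k$ classes and $\epsilon<3/2$, they show

$$(\epsilon,\epsilon/5)\text{-feasible}\ \Longrightarrow\ 4(k-1)\epsilon\text{-trivial}\ \Longrightarrow\ (0,8(k-1)\epsilon)\text{-feasible}.$$

Under exact fair treatment, their theorem thus locates the best achievable rational fairness error within a factor $40(k-1)$. A factor linear in $k$ is unavoidable for triviality (Appendix A), but some other condition might describe the feasible contexts more precisely. We study how precise such a condition can be if it must be checkable.

### 1.1 Our Main Theorem

Call a context **$\rho'$-paradoxical** if it is not $(\eta',\rho')$-feasible for *any* finite $\eta'$. A characterization should tell feasible contexts from paradoxical ones.

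Contexts are given as explicit probability tables of length $N$, with $k$ classes and $m$ groups. Fix constants $\eta\ge0$ and $0<\rho<\ln2$; for the algorithms, take $e^\eta$ rational. Throughout, let

$$\beta=\ln\frac{e^\rho}{2-e^\rho}=2\rho+\rho^2+\rho^3+\cdots.$$

**The case of two actions (warm-up).** The impossibility proof in [15] uses only DMs with two actions. For these DMs we have a complete answer.

**Theorem 1** *(Two actions).* Restrict rational fairness to DMs with two actions, and let
$$\tau=\ln\frac{2}{1+e^{-\eta-2\beta}}.$$

1. For $\rho\le\rho'<\tau$, it is NP-hard to distinguish $(\eta,\rho)$-feasible contexts from $\rho'$-paradoxical ones.
2. For $\rho'>\tau$, a classifier with $\eta$-fair treatment and $\rho'$-rational fairness can be found in polynomial time in every $(\eta,\rho)$-feasible context.

For $\eta=0$ we have $\tau=2\rho+O(\rho^2)$.

**The general case.** With arbitrarily many actions, the factor 2 becomes 3.

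**Theorem 2** *(Arbitrary decision-makers).*

1. For $\rho\le\rho'<\eta+\rho+\beta$, it is NP-hard to distinguish $(\eta,\rho)$-feasible contexts from $\rho'$-paradoxical ones.
2. For $\rho'>\eta+\rho+\beta+\beta^2/2$, a classifier with $\eta$-fair treatment and $\rho'$-rational fairness can be found in time $k^{O(\log m)}\mathrm{poly}(N)$ in every $(\eta,\rho)$-feasible context.
3. For $\rho'>\eta+2\beta$, such a classifier can be found in polynomial time.

For $0<\rho\le1/5$ this gives the following bounds. (The series for $\beta$ has nonnegative coefficients, so the quadratic terms need only be checked at $\rho=1/5$, where $\beta<0.451$.)

| Target error $\rho'$ | Complexity |
|---|---|
| $\eta+3\rho$ | NP-hard |
| $\eta+3\rho+4\rho^2$ | quasi-polynomial time |
| $\eta+4\rho+3\rho^2$ | polynomial time |

Neither coefficient in $\eta+3\rho$ can be raised in the hardness result unless NP has quasi-polynomial algorithms.

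Part 1 also limits future impossibility theorems. Unless NP = coNP, no sound system of short, efficiently verifiable proofs of "this context is not $(\eta,\rho)$-feasible" covers all $(\eta+3\rho)$-paradoxical contexts.

Finally, $\beta\to\infty$ as $\rho\to\ln2$. Part 3 gives a bounded error for each $\rho<\ln 2$, and part 1 shows that this stops exactly there.

**Corollary 1.** For every constant $\rho'\ge\ln2$, it is NP-hard to distinguish $(0,\ln2)$-feasible contexts from $\rho'$-paradoxical ones.

We leave open whether the factor 3 can be reached in polynomial time, and whether the term $\beta^2/2$ is needed. Our hard contexts have many groups and classes. For two groups and $\eta=0$, Appendix A gives a characterization with no loss.

### 1.2 Related Work

The closest work is that of Morgan and Pass [15], whose definitions we keep. They build on the binary-class impossibility theorems of Kleinberg, Mullainathan and Raghavan [13] and of Chouldechova [8]. We know of no earlier characterization of $(\eta,\rho)$-feasibility with a loss independent of $k$, and of no hardness result for it.

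Kleinberg et al. also prove an NP-completeness result, for nontrivial *deterministic* risk assignments that meet their conditions exactly. Woodworth et al. [17] give computational barriers to *learning* under equalized odds. In our setting the distribution is known and every randomized classifier is allowed. Fair treatment alone is then a system of linear inequalities, so the hardness comes from combining it with the DM's incentives.

On the algorithmic side, Hsu et al. [12] use integer programming to reconcile additive versions of equalized odds and predictive parity. Benger and Ligett [5] minimize the deviation from equalized odds among binary classifiers satisfying exact sufficiency. Both treat binary classes.

We borrow several tools.

- Claim 3 turns the two-action lower bound of [15] into an equality, in terms of Birkhoff's projective diameter [6].
- Claim 4 adapts the argument for the "miracle theorem" of Alvim et al. [2].
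- Using a member of a cluster as its center, at the cost of a factor 2, is standard [9].
- Sparsifying a mixed strategy by sampling is due to Althöfer [1] and to Lipton and Young [14]. Cheng et al. [7] combine it with linear programming to design signals.

### 1.3 Proof Outline

**Outcomes as matrices.** Each outcome defines a matrix of probabilities, with a row for each group and a column for each class. The DM gains nothing from the group when all columns are proportional to one vector, which we call a *profile*. Closeness to a *given* profile is a linear constraint on the classifier. The algorithms therefore only need a short list of profiles.

**Where the factor 3 comes from.** Let the DM bet on the class, and consider small errors. A class may exceed the profile by $\rho$ on some group, since a DM who never bets on it loses only $\rho$. A class may fall below the profile by $2\rho$, since a DM who splits the bet between two classes suffers only half of the shortfall. If no group sees two classes deviate, both kinds of deviation can coexist. A single class can then vary by $3\rho$ across groups. A minimax argument shows that, for a suitable profile, no class varies by more.

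**The reduction.** We make one such class for each label of a Label Cover instance. Labels of different variables deviate on different groups and can share an outcome. Many labels of the *same* variable give the DM a gain of almost the whole $3\rho$. Fair treatment forces one outcome to contain labels satisfying every constraint. We also exaggerate each label's deviation by $\eta$. A classifier that knows a satisfying assignment can cancel this by using its allowed error in fair treatment.

## 2 Preliminaries and Definitions

### 2.1 Classification Contexts

A **context** is a finitely supported distribution of a group $g\in\mathcal G$, a class $c\in\Psi$ and a feature $x$. Let $m=|\mathcal G|\ge2$, $k=|\Psi|$ and $\alpha(g,c)=\Pr[g,c]$. We assume $\alpha>0$ everywhere, since otherwise the conventions of [15] allow no classifier with finite fair treatment error.

A **classifier** is a conditional distribution $\mathcal C(o\mid x)$ on a countable set of outcomes. The **matrix of outcome $o$** is
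$$W_o(g,c)=\sum_x\Pr[g,c,x]\,\mathcal C(o\mid x).$$

### 2.2 Fair Treatment

**Definition 1.** A classifier satisfies **$\eta$-fair treatment** if, for all outcomes $o$, classes $c$ and groups $g,h$,
$$\frac{W_o(g,c)}{\alpha(g,c)}\le e^\eta\,\frac{W_o(h,c)}{\alpha(h,c)}.\tag{1}$$

All classifiers we consider satisfy (1) for some finite $\eta$. Each column of $W_o$ is then zero or strictly positive. In the latter case we call its class **present** in $o$. When measuring rational fairness we discard zero columns and outcomes of probability zero, so that $W_o$ is a positive matrix.

### 2.3 Rational Fairness

Let $W$ be a positive matrix and $u(c,a)\ge0$ a utility function on finitely many actions. The **payoff** of action $a$ in row $g$ is $(Wu)(g,a)=\sum_cW(g,c)u(c,a)$. A distribution $\mu$ on actions is **$\lambda$-good** if
$$\lambda\sum_a\mu_a(Wu)(g,a)\ \ge\ \max_a\,(Wu)(g,a)\qquad\text{for every row }g.$$
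Let $\Lambda(W)$ be the least $\lambda$ such that every $u$ has a $\lambda$-good distribution. Define $\Lambda_2(W)\le\Lambda(W)$ in the same way, allowing only two actions.

**Definition 2.** A classifier satisfies **$\rho$-rational fairness** if $\Lambda(W_o)\le e^\rho$ for every outcome $o$. The two-action version uses $\Lambda_2$.

This is the ex-interim definition of [15] in matrix form. A strategy that ignores the group chooses one distribution $\mu$ for each outcome. Conditioning on $(g,o)$ divides both sides of the inequality by a row sum, and scaling $u$ into $[0,1]$ changes nothing.

### 2.4 Tools

We use two inequalities of Hoeffding [11]. Let $X$ take values in an interval of length $D$. Then $\ln\mathbf Ee^X\le\mathbf EX+D^2/8$. Also, the mean of $T$ independent copies of $X$ is below $\mathbf EX-\delta$ with probability at most $\exp(-2T\delta^2/D^2)$.

A **Label Cover** instance has variables over an alphabet $\Sigma$ and a list of constraints. Each constraint names two distinct variables and a nonempty set of allowed pairs of values. We assume every variable occurs in a constraint. The PCP theorem [3, 4] and parallel repetition [16] give the following.

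**Fact 1.** For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from instances where every assignment satisfies less than a $\gamma$ fraction of the constraints.

## 3 Characterizing Feasible Contexts

A **profile** is a positive vector $q$ indexed by groups. A matrix $W$ is **$R$-close** to $q$ if
$$\frac{W(g,c)}{q(g)}\le R\,\frac{W(h,c)}{q(h)}\qquad\text{for all }c,g,h.\tag{2}$$

**Definition 3.** For a finite set $Q$ of profiles, $\mathrm{LP}(Q,\eta,R)$ asks for a classifier with outcome set $Q$ that satisfies (1) and has $W_q$ $R$-close to $q$ for every $q\in Q$.

This is a linear program in the variables $\mathcal C(q\mid x)$. Let $Q_T$ consist of the at most $k^T$ profiles
$$q(g)=\prod_{i=1}^T\alpha(g,d_i)^{1/T},\qquad d_1,\dots,d_T\in\Psi.$$

**Theorem 3** *(The characterization).* Let $\eta\ge0$, $0<\rho<\ln2$, $R\ge1$ and $\delta>0$.

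1. Every solution of $\mathrm{LP}(Q,\eta,R)$ satisfies $\eta$-fair treatment and $(\ln R)$-rational fairness. Its two-action error is at most $\ln\frac2{1+1/R}$.
2. If the context is $(\eta,\rho)$-feasible, even just for two actions, then $\mathrm{LP}(Q_1,\eta,e^{\eta+2\beta})$ has a solution.
3. If the context is $(\eta,\rho)$-feasible, then $\mathrm{LP}(Q_T,\eta,e^{\eta+\rho+\beta+\beta^2/2+\delta})$ has a solution for $T=\lceil4\beta^2\delta^{-2}\ln m\rceil$.

Section 4 proves this theorem, and Section 5 proves the lower bounds.

## 4 Proof of Theorem 3

### 4.1 The Gain from Discriminating

**Claim 1.** The quantities $\Lambda$ and $\Lambda_2$ are unchanged by positive scalings of rows and columns, and do not increase when rows or columns are deleted. If $V\le W\le\zeta V$ entrywise, then $\Lambda(W)\le\zeta\Lambda(V)$, and likewise for $\Lambda_2$.

*Proof.* Scaling a row scales both sides of its inequality, and scaling a column can be absorbed into $u$. Deleting a row removes a requirement. Deleting a column amounts to considering only utilities that vanish on it. Finally, $Vu\le Wu\le\zeta Vu$, so a distribution that is $\lambda$-good for $V$ is $\zeta\lambda$-good for $W$. ∎

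A **betting game** with stakes $s_c>0$ has one action for each column $c$, whose payoff in row $g$ is $s_cW(g,c)$. For $R\ge1$, let $J_{n,R}$ be the $n\times n$ matrix with $R$ on the diagonal and 1 elsewhere.

**Claim 2.** $\Lambda(J_{n,R})\ge nR/(R+n-1)$. For $n=2$ the same bound holds for $\Lambda_2$.

*Proof.* Use unit stakes. Any distribution gives some bet $c$ probability at most $1/n$. In row $c$ it earns at most $1+(R-1)/n$, while the best bet earns $R$. ∎

Define the largest cross-ratio
$$K(W)=\max_{g,h,c,d}\frac{W(g,c)\,W(h,d)}{W(h,c)\,W(g,d)}.$$

**Claim 3.** $\Lambda_2(W)=2/(1+K(W)^{-1/2})$. In particular, $\Lambda_2(W)\le e^\rho$ if and only if $K(W)\le e^{2\beta}$.

*Proof.* Write $K=K(W)$. The lower bound is immediate if $K=1$. Otherwise a $2\times2$ submatrix attaining $K$ can be scaled to $J_{2,\sqrt K}$, and Claims 1 and 2 apply.

For the upper bound, let $p$ and $p'$ be the payoff vectors of the two actions. If one dominates the other, play it. Otherwise both are positive, and the ratios $p_g/p'_g$ have a minimum $l<1$ and a maximum $U>1$. Expanding the payoffs gives $p_gp'_h\le Kp_hp'_g$, so $U/l\le K$.

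Put $\xi=1-1/U$ and $\xi'=1-l$, and play the first action with probability $\mu=\xi/(\xi+\xi')$. The fraction of the best payoff that is lost is at most $(1-\mu)\xi$ in rows where the first action is best, and at most $\mu\xi'$ in the others. Both bounds equal
$$\frac{\xi\xi'}{\xi+\xi'}\le\frac{\xi+\xi'}4=\frac{2-1/U-l}{4}\le\frac{1-\sqrt{l/U}}2\le\frac{1-K^{-1/2}}2.$$
So at least a fraction $(1+K^{-1/2})/2$ of the best payoff is earned in every row. ∎

**Claim 4.** If every betting game on $W$ has a $\lambda$-good distribution, then $\Lambda(W)\le\lambda$.

*Proof.* Fix $u\ne0$ and let $b_g=\max_a(Wu)(g,a)>0$. Let
$$v=\max_\mu\min_g\sum_a\mu_a(Wu)(g,a)/b_g.$$
We must show $v\ge1/\lambda$. By the minimax theorem, some distribution $y$ on rows has $\sum_gy_g(Wu)(g,a)/b_g\le v$ for every $a$.

Put $z_g=y_g/b_g$ and $s_c=1/\sum_gz_gW(g,c)$. The last inequality then reads $\sum_cu(c,a)/s_c\le v$. If $\mu$ is $\lambda$-good for the stakes $s$, then
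$$b_g=\max_a\sum_c s_cW(g,c)\,\frac{u(c,a)}{s_c}\le v\max_cs_cW(g,c)\le v\lambda\sum_c\mu_cs_cW(g,c).$$
Multiplying by $z_g$ and summing over $g$ gives $1\le v\lambda$. ∎

### 4.2 Proof of Theorem 3 (1) and (2)

For part 1, fair treatment is among the constraints. Divide row $g$ of $W_q$ by $q(g)$, and then divide each nonzero column by its least entry. By (2), all entries now lie in $[1,R]$. The all-ones matrix has $\Lambda=1$, so Claim 1 gives $\Lambda(W_q)\le R$. Also $K(W_q)\le R^2$, and Claim 3 gives the two-action bound.

For parts 2 and 3 it suffices to show that each outcome matrix of the given classifier is $R$-close to some listed profile. We may then replace each outcome by its profile. This adds up the matrices assigned to the same profile, which preserves (1) and (2).

For part 2, let $d$ be any class present in $o$. For every present $c$, Claim 3 and (1) give
$$\frac{W_o(g,c)}{W_o(h,c)}\le e^{2\beta}\,\frac{W_o(g,d)}{W_o(h,d)}\le e^{\eta+2\beta}\,\frac{\alpha(g,d)}{\alpha(h,d)}.$$
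So $W_o$ is $e^{\eta+2\beta}$-close to $\alpha(\cdot,d)\in Q_1$. ∎

### 4.3 Central Profiles

An average of columns is a better center than an arbitrary column.

**Lemma 1.** Suppose $\Lambda(W)\le e^\rho$, and let $L(g,c)=\ln W(g,c)$. There is a distribution $\nu$ on columns such that, for all $c,g,h$,
$$L(g,c)-L(h,c)-\mathbf E_{d\sim\nu}\big[L(g,d)-L(h,d)\big]\le\rho+\beta+\beta^2/2.$$

*Proof.* Scaling rows affects neither the hypothesis nor the conclusion, so assume that one column of $W$ is all ones. By Claim 3, $K(W)\le e^{2\beta}$. Hence the entries of each column of $L$ lie in an interval of length $2\beta$.

By the minimax theorem, it suffices to fix a distribution on triples $(c,g,h)$ and find a $\nu$ for which the bound holds in expectation. Let $(c',g',h')$ be an independent copy of $(c,g,h)$, and let $\nu$ be the law of $c'$. The expectation is $E_1+E_2$, where
$$E_1=\mathbf E[L(g,c)-L(g,c')],\qquad E_2=\mathbf E[L(h,c')-L(h,c)].$$

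Exchanging the two copies gives
$$2E_2=\mathbf E\ln\frac{W(h,c')\,W(h',c)}{W(h,c)\,W(h',c')}\le2\beta.$$

To bound $E_1$, use the stakes $s_d=1/\mathbf E_{g'}W(g',d)$, and let $\mu$ be $e^\rho$-good for them. Then
$$\mathbf E[s_cW(g,c)]\le e^\rho\sum_d\mu_ds_d\,\mathbf E_gW(g,d)=e^\rho.$$
By Jensen's inequality, $\mathbf EL(g,c)\le\rho+\mathbf E\ln(1/s_c)$. Hoeffding's first inequality gives $\ln(1/s_d)\le\mathbf E_{g'}L(g',d)+\beta^2/2$ for each $d$. Since $(g',c)$ and $(g,c')$ have the same law, $E_1\le\rho+\beta^2/2$. ∎

### 4.4 Proof of Theorem 3 (3)

Apply Lemma 1 to $W_o$ and draw $d_1,\dots,d_T$ independently from $\nu$. For fixed $g\ne h$, the values $L(g,d)-L(h,d)$ lie in an interval of length $2\beta$. Their sample mean falls more than $\delta$ below its expectation with probability at most $\exp(-T\delta^2/(2\beta^2))\le m^{-2}$.

There are fewer than $m^2$ such pairs, so some sample avoids all these events. Let $q\in Q_T$ be its profile, and put $r=\rho+\beta+\beta^2/2$. For every present $c$,
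$$\ln\frac{W_o(g,c)}{W_o(h,c)}\le r+\delta+\frac1T\sum_{i=1}^T\ln\frac{W_o(g,d_i)}{W_o(h,d_i)}\le r+\delta+\eta+\ln\frac{q(g)}{q(h)},$$
where the last step uses (1). So $W_o$ is $e^{\eta+r+\delta}$-close to $q$. ∎

## 5 Proof of the Lower Bounds

### 5.1 Isolated Deviations

We first show that an excess and a shortfall do not add up when they occur in isolation.

**Lemma 2.** Let $1<\lambda<2$, $B=\lambda/(2-\lambda)$ and $1\le A\le B$. Suppose each row of $V$ has at most one entry different from 1, and that this entry lies in $[1/B,A]$. Then $\Lambda_2(V)\le\lambda$. If $A\le\lambda$, then also $\Lambda(V)\le\lambda$.

*Proof.* Two entries in one row have ratio at most $B$. So $K(V)\le B^2$, and Claim 3 gives $\Lambda_2(V)\le2/(1+1/B)=\lambda$.

Now let $A\le\lambda$. By Claim 4 it suffices to consider a betting game. The case of one column is immediate, so order the stakes as $s_1\ge s_2\ge\cdots$. Since $\Lambda_2(V)\le\lambda$, some mixture $\mu$ of bets 1 and 2 is within a factor $\lambda$ of both in every row. Compare it with a bet $c\ge3$ in a row $g$.

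- If $V(g,c)>1$, then $V(g,1)=V(g,2)=1$. So $\mu$ earns at least $s_2\ge s_c\ge s_cV(g,c)/\lambda$.
- If $V(g,c)\le1$, note that at least one of $V(g,1),V(g,2)$ equals 1. That bet earns at least $s_c\ge s_cV(g,c)$, and $\mu$ is within a factor $\lambda$ of it.

Thus $\mu$ is $\lambda$-good for the whole game. ∎

### 5.2 The Context

We prove Theorem 1 (1) and Theorem 2 (1) together. In the two-action case, read $\Lambda_2$ for $\Lambda$ below.

**Constants.** Choose rationals $\lambda\in(1,e^\rho)$ and $t$, with $t=1$ if $\eta=0$ and $1<t<e^\eta$ otherwise. Put
$$B=\frac\lambda{2-\lambda},\qquad A=\begin{cases}\lambda&\text{in the general case,}\\B&\text{in the two-action case,}\end{cases}\qquad R=tAB.$$
As $\lambda\to e^\rho$ and $t\to e^\eta$, the number $R$ tends to $e^{\eta+\rho+\beta}$ or $e^{\eta+2\beta}$, respectively. By the assumption on $\rho'$, we can fix $\lambda$, $t$ and an integer $n\ge2$ such that
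$$\frac{nR}{R+n-1}>e^{\rho'},\tag{3}$$
with $n=2$ in the two-action case. Then fix an integer $M\ge2$ so large that $\zeta=1+2(t-1)/M$ satisfies
$$t\zeta\le e^\eta\qquad\text{and}\qquad\lambda\zeta\le e^\rho.\tag{4}$$

**The instance.** Take an instance from Fact 1 with $\gamma=1/n^2$. Replace each symbol of the alphabet by $M$ equivalent copies. This does not change the largest satisfiable fraction of constraints.

A **label** is a variable together with a value. A **witness** is a constraint together with a pair of labels satisfying it. Let $\omega_j$ be the number of witnesses of constraint $j$, and let $\omega=\sum_j\omega_j$. Because of the copies, $\omega_j\ge M^2$, and each label occurs in at most $\omega_j/M$ witnesses of $j$.

**Groups and classes.** The groups are the labels and two further groups, $\mathsf{root}$ and $\mathsf{check}$. The classes are the labels and the constraints. Let $\alpha(g,c)$ be proportional to
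$$H(g,c)=\begin{cases}tA&\text{if $g$ and $c$ are the same label,}\\1/B&\text{if they are different labels of one variable,}\\1&\text{otherwise.}\end{cases}$$

**Features.** Given $(g,c)$, the feature is drawn as follows. Here $\star$ and the $z_\ell$, one for each label $\ell$, are new symbols.

| Group | Class | Feature |
|---|---|---|
| $\mathsf{root}$ | constraint $j$ | $\star$ with probability $1/\omega_j$; otherwise the pair $(g,c)$ |
| $\mathsf{check}$ | constraint $j$ | a uniformly random witness of $j$ |
| $\mathsf{check}$ | label $\ell$ | each witness containing $\ell$ with probability $1/(M\omega)$; otherwise $(g,c)$ |
| any label of the variable of $\ell$ | label $\ell$ | $z_\ell$ |
| all other cases | | $(g,c)$ |

This context can be written down in polynomial time.

### 5.3 Highly Unsatisfiable Instances Give Paradoxical Contexts

**Proposition 1.** If every assignment satisfies less than a $1/n^2$ fraction of the constraints, then the context is $\rho'$-paradoxical.

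*Proof.* Consider any classifier with finite fair treatment error, and an outcome $o$ with $\mathcal C(o\mid\star)>0$. For every constraint $j$ we have $W_o(\mathsf{root},j)>0$, and hence $W_o(\mathsf{check},j)>0$ by (1). So $\mathcal C(o\mid w)>0$ for some witness $w$ of $j$. By the third row of the table, both labels of $w$ are present in $o$.

Suppose that every variable had fewer than $n$ present labels. Choosing one at random for each variable would satisfy each constraint with probability at least $1/n^2$, contrary to the hypothesis. So some variable has $n$ present labels $\ell_1,\dots,\ell_n$.

By the fourth row of the table,
$$W_o(\ell_i,\ell_{i'})=\alpha(\ell_i,\ell_{i'})\,\mathcal C(o\mid z_{\ell_{i'}}).$$
The last factor is positive and depends only on the column. This submatrix is therefore a column scaling of $J_{n,R}$. Claims 1 and 2 and inequality (3) give $\Lambda(W_o)>e^{\rho'}$. ∎

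### 5.4 Satisfiable Instances Give Feasible Contexts

**Proposition 2.** If the instance is satisfiable, then the context is $(\eta,\rho)$-feasible.

*Proof.* Let $S$ be the set of labels of a satisfying assignment. Call a witness *selected* if both its labels lie in $S$. Each constraint has exactly one selected witness.

The outcomes will be $\star$, the unselected witnesses, and the labels. Attach a set of labels to each outcome: $S_\star=S$, while $S_w$ consists of the two labels of $w$, and $S_\ell=\{\ell\}$. Each $S_o$ contains at most one label of each variable.

**Defining the classifier.** On the feature $\star$, and on selected witnesses, output $\star$. On an unselected witness $w$, output $w$. On $(\mathsf{check},\ell)$, output $\ell$.

This fixes the distribution $p_c$ of the outcome for class $c$ in group $\mathsf{check}$. We have $p_j(\star)=1/\omega_j$ for every constraint $j$. For every label $\ell$,
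$$p_\ell(o)>0\ \Longrightarrow\ \ell\in S_o.\tag{5}$$

Let $\theta_o(g,c)=t$ if $g\in S_o\setminus\{c\}$, and $\theta_o(g,c)=1$ otherwise. We complete the classifier so that
$$\Pr[o\mid g,c]=\frac{p_c(o)\,\theta_o(g,c)}{Z(g,c)},\qquad\text{where } Z(g,c)=\sum_{o'}p_c(o')\,\theta_{o'}(g,c).\tag{6}$$
This is possible in every row of the table.

- For $g=\mathsf{check}$, the distribution (6) is $p_c$, as already arranged.
- For group $\mathsf{root}$ and a constraint $j$, it is $p_j$. On the feature $(\mathsf{root},j)$, sample from $p_j$ conditioned on the outcome not being $\star$.
- If $g$ and $c$ are labels of one variable, then (5) shows that $\theta_o(g,c)=1$ whenever $p_c(o)>0$. So (6) is $p_c$ for all these $g$. On $z_c$, sample from $p_c$.
- In every other case the feature is $(g,c)$, and we sample from (6) directly.

**Proving fair treatment.** We have
$$Z(g,c)=1+(t-1)\Pr_{o\sim p_c}\big[g\in S_o\setminus\{c\}\big].$$
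If $c$ is a constraint $j$, this event requires $o$ to be $\star$ or a witness containing $g$. Its probability is at most $1/\omega_j+1/M\le2/M$. If $c$ is a label, the event requires $o\ne c$, which has probability at most $1/M$.

Thus $1\le Z\le\zeta$. By (6), $\Pr[o\mid g,c]$ lies between $p_c(o)/\zeta$ and $t\,p_c(o)$ for every group. Now (4) gives $\eta$-fair treatment.

**Proving rational fairness.** Fix an outcome $o$. On the present classes, define
$$V(g,c)=\begin{cases}H(g,c)\,\theta_o(g,c)/t&\text{if }g\in S_o,\\H(g,c)\,\theta_o(g,c)&\text{if }g\notin S_o.\end{cases}$$
By (6), $W_o$ is a row and column scaling of the matrix with entries $\zeta V(g,c)/Z(g,c)$. That matrix lies between $V$ and $\zeta V$, so $\Lambda(W_o)\le\zeta\Lambda(V)$ by Claim 1.

By (5), every present class is a constraint or a member of $S_o$. There are two kinds of rows.

- Suppose $g\in S_o$. A present class $c\ne g$ is a constraint or a label of another variable. So $H(g,c)=1$ and $\theta_o(g,c)=t$, giving $V(g,c)=1$. In column $g$ the entry is $A$.
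- Suppose $g\notin S_o$. Then $V(g,c)=H(g,c)$. This is 1, except for at most one present label of the same variable as $g$, where it is $1/B$.

Lemma 2 gives $\Lambda(V)\le\lambda$. By (4), $\Lambda(W_o)\le e^\rho$. ∎

### 5.5 Concluding the Proofs of Theorems 1 and 2

Part 1 of each theorem follows from Fact 1 and Propositions 1 and 2.

Finding a classifier is hard as well. From the table of any classifier with finite fair treatment error and $\rho'$-rational fairness, the proof of Proposition 1 extracts a set of labels that contains a satisfying pair for every constraint and fewer than $n$ labels of each variable. Such a set can be checked in polynomial time, and none exists in the unsatisfiable case of Fact 1.

For Theorem 1 (2) and Theorem 2 (3), solve $\mathrm{LP}(Q_1,\eta,R)$ for a rational $R$ slightly above $e^{\eta+2\beta}$, and apply Theorem 3 (1) and (2).

For Theorem 2 (2), let $r=\rho+\beta+\beta^2/2$ and $\delta=(\rho'-\eta-r)/3$. Round each coordinate of each profile in $Q_T$ up to a rational, by a factor of at most $e^\delta$. Choose a rational $R\in[e^{\eta+r+2\delta},e^{\rho'}]$. By Theorem 3 (3), the program with the rounded profiles has a solution. By Theorem 3 (1), every solution is a classifier of the required kind. Since $T=O(\log m)$, the running time is $k^{O(\log m)}\mathrm{poly}(N)$. ∎

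## Appendix A: On Contexts with Two Groups

For a matrix with two rows, $\Lambda=\Lambda_2$, since it suffices to keep one best action for each row. By Claim 3, $\rho$-rational fairness then says exactly that $K(W_o)\le e^{2\beta}$ for every $o$.

**Triviality loses a factor linear in $k$.** Take classes $1,\dots,k$, with $\alpha(1,c)\propto1$ and $\alpha(2,c)\propto e^{2\beta c}$. In both groups, let the feature be uniform on $\{c,c+1\}$. The classifier that outputs the feature has exact fair treatment. Each of its outcomes contains at most two classes, and they are consecutive. So the context is $(0,\rho)$-feasible.

Consecutive classes share a feature, so the only partition into perfectly distinguishable blocks has a single block. The logarithms of the base-rate ratios span an interval of length $2(k-1)\beta$. Hence the context is not $\epsilon$-trivial for any $\epsilon<(k-1)\beta$, and $(k-1)\beta\ge2(k-1)\rho$.

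**The linear program loses nothing.** Let $Q=\{(e^\beta\alpha(1,d),\,\alpha(2,d)):d\in\Psi\}$. A two-group context is $(0,\rho)$-feasible if and only if $\mathrm{LP}(Q,0,e^\beta)$ has a solution.

Indeed, a solution has $K(W_q)\le e^{2\beta}$ by (2). Conversely, take an outcome $o$ of a classifier with exact fair treatment and $\rho$-rational fairness. Each present class has $W_o(1,c)/W_o(2,c)=\alpha(1,c)/\alpha(2,c)$. Let $d$ be the present class that minimizes this ratio. The other ratios exceed it by a factor of at most $e^{2\beta}$, so $W_o$ is $e^\beta$-close to the profile of $d$. Merging outcomes as in Section 4.2 gives a solution.
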